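# A Short Proof of the Basic Theorem on Modified Barrier Functions in Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:**

In this paper we give an elementary proof of R. Polyak's basic theorem on the Modified Barrier Function (MBF) for a nondegenerate dual pair of Linear Programming (LP) problems. By this theorem, one minimization of the MBF with penalty parameter $k$, followed by one multiplier update, leaves primal and dual errors of at most $ck^{-1}$ times the previous multiplier error.

The proof uses no implicit function theorem and no Jacobian. The nonlinear terms of the error equations sum to zero, and each is bounded above by the multiplier error. What remains is a triangular linear system.

The constants are explicit. The estimate is obtained on the original domain of multipliers and parameters, and also for every positive multiplier vector and every $k>0$.

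**Keywords:** Modified Barrier Functions, linear programming, multiplier update, error bound

## 1. Introduction

In this paper we reprove the basic theorem of MBF theory for LP, Theorem 1 of Polyak [5]. For a nondegenerate dual pair it bounds the error after one MBF step by $ck^{-1}\|u-u^*\|$, where $u$ is the current multiplier vector and $u^*$ is the optimal one. The linear and superlinear rates of the primal MBF method follow from this bound.

The proof in [5] writes the step as a system of $2n$ nonlinear equations and shows that its Jacobian is nonsingular. It then applies a parametric implicit function theorem, inverts the Jacobian by blocks, estimates the blocks, and integrates along a segment. Versions for nonlinear programming under second order optimality conditions are found in [1], [6], [7]. All proofs of the bound known to us linearize the primal-dual system at the solution, and so must first confine the new point to a neighborhood of it.

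Convergence of the MBF method without nondegeneracy was studied by Powell [9] and by Jensen and Polyak [3]. Convergence and rate results for this and related methods were also obtained through entropy-like proximal methods (see [2], [8], [10]). Those works concern the sequence of iterates, and we do not use them.

We avoid localization altogether. The update has the form $(k\hat x_i+1)\hat u_i=u_i$, so the only nonlinear terms in the error equations are the products $k(\hat x_i-x_i^*)(\hat u_i-u_i^*)$. A one-line inequality bounds each product from above. The products sum to zero, so each is bounded from below as well. The estimate can then be read off coordinate by coordinate.

Neither ingredient is new. Orthogonality of primal and dual displacements is standard in LP. The inequality, Lemma 1 below, belongs to the interior point theory of complementarity problems, and we recall it from the work of Kojima, Mizuno and Noma [4]. Our contribution is the observation that these two facts yield the basic theorem, with no lower bound on $k$.

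## 2. The Dual Pair and the Primal MBF

In this section we fix the notation and collect the facts that the proof needs. Vectors are columns, $\|\cdot\|$ is the maximum norm or its subordinate matrix norm, and vector inequalities are componentwise.

Let $A=(N,B)$ be an $m\times n$ matrix, $n>m\ge1$, with $B$ square. The columns of $N$ and $B$ are indexed by $I_N=\{1,\dots,n-m\}$ and $I_B=\{n-m+1,\dots,n\}$, and vectors are split accordingly. Let $x^*$ and $v^*$ solve

$$\min\{(p,x)\mid Ax=q,\ x\ge0\},\tag{1}$$

$$\max\{(q,v)\mid A^Tv\le p\},\tag{2}$$

and let $u^*=p-A^Tv^*$. As in [5], the pair is called *nondegenerate* if $B$ is nonsingular and

$$x_N^*=0,\quad u_N^*>0,\qquad x_B^*>0,\quad u_B^*=0.\tag{3}$$

We assume this everywhere except in Assertion 4. Put

$$\sigma=\min\Big\{\min_{i\in I_N}u_i^*,\ \min_{i\in I_B}x_i^*\Big\},\qquad \kappa=\max\{1,\ \|B^{-1}N\|,\ \|B^{-T}\|,\ \|N^TB^{-T}\|\}.$$

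Let $Q=\{x\mid Ax=q\}$. If $x\in Q$ and $w=p-A^Tv$, then $A(x-x^*)=0$ and $w-u^*=-A^T(v-v^*)$. Therefore

$$x_B-x_B^*=-B^{-1}Nx_N,\tag{4}$$

$$v-v^*=-B^{-T}w_B,\qquad w_N-u_N^*=N^TB^{-T}w_B,\tag{5}$$

$$(x-x^*,\,w-u^*)=0.\tag{6}$$

For $k>0$ let $\Omega_k=\{x\mid kx_i+1\ge0,\ i=1,\dots,n\}$. The primal MBF with multipliers $u\ge0$ is

$$F(x,u,k)=(p,x)-k^{-1}\sum_{i=1}^n u_i\ln(kx_i+1)\quad\text{for }x\in\operatorname{int}\Omega_k\cap Q,$$

and $F=\infty$ elsewhere. We write $F'_x$ for the gradient in $\mathbb R^n$ of the displayed expression.

**Lemma 1.** *For nonnegative numbers $a,b,a',b'$ we have $(a-a')(b-b')\le|ab-a'b'|$.*

**Proof.** Suppose the left side is positive. After exchanging the two pairs if necessary, $a>a'$ and $b>b'$. Then $(a-a')(b-b')\le(a-a')b\le ab-a'b'$. ∎

## 3. The Basic Theorem

In this section we state and prove the main result. In [5] it is asserted, for some $k_0>0$ and $\delta>0$ and all $0<\varepsilon<\min_{i\in I_N}u_i^*$, on the set

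$$D(u^*,k_0,\delta,\varepsilon)=\{(u,k)\mid k\ge k_0,\ \ u_i\ge\varepsilon\ (i\in I_N),\ \ u_B\ge0,\ \ \|u-u^*\|\le\delta k\}.$$

The hypothesis below covers this set for every $k_0>0$ and every $\varepsilon>0$.

**Theorem 1.** *Let the pair (1)–(2) be nondegenerate, and put*

$$c=n\kappa(\kappa+1)\sigma^{-1},\qquad \delta=\sigma/(4c).$$

*Let $k>0$, $u_N>0$ and $u_B\ge0$, and suppose that $\|u-u^*\|\le\delta k$ or that $u>0$. Then:*

*1) $F(\cdot,u,k)$ has a unique minimizer $\hat x\in\operatorname{int}\Omega_k\cap Q$, and there is a unique $\hat v$ with $F'_x(\hat x,u,k)=A^T\hat v$.*

*2) With $\hat u_i=u_i(k\hat x_i+1)^{-1}$ we have $\hat v=(AA^T)^{-1}A(p-\hat u)$ and*

$$\max\{\|\hat x-x^*\|,\ \|\hat u-u^*\|,\ \|\hat v-v^*\|\}\le ck^{-1}\|u-u^*\|.\tag{7}$$

*3) If $u=u^*$, then $(\hat x,\hat u,\hat v)=(x^*,u^*,v^*)$ for every $k>0$.*

*4) The restriction of $F(\cdot,u,k)$ to $Q$, as a function of $x_N\in\mathbb R^{n-m}$, is strongly convex on every bounded convex subset of its domain. Where $\|x_N\|\le R$, the modulus is at least $k(kR+1)^{-2}\min_{i\in I_N}u_i$.*

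**Proof.**

1) A zero multiplier creates no barrier, so at first we drop the corresponding constraint. Let $J=\{i\mid u_i>0\}\supset I_N$ and consider

$$f(x)=(p,x)-k^{-1}\sum_{i\in J}u_i\ln(kx_i+1)\quad\text{on}\quad G=\{x\in Q\mid kx_i+1>0,\ i\in J\}.$$

The set $G$ is convex, open in $Q$, and contains $x^*$. On its subset $\operatorname{int}\Omega_k\cap Q$ we have $f=F$.

On $G$ the components of $x_N$ exceed $-k^{-1}$, so

$$(p,x)=(q,v^*)+(u_N^*,x_N)\ge\sigma\|x_N\|-\text{const}.$$

By (4), each logarithm is at most $\ln(1+k\|x^*\|+k\kappa\|x_N\|)$. Hence $f\to\infty$ as $\|x\|\to\infty$ in $G$. Also $f\to\infty$ at the relative boundary of $G$. So $f$ has a minimizer $\hat x\in G$. It is unique, because $Ah=0$ and $h\ne0$ imply $h_N\ne0$, and then

$$(f''(x)h,h)\ge k\sum_{i\in I_N}u_i(kx_i+1)^{-2}h_i^2>0.\tag{8}$$

We have $f'(\hat x)=p-\hat u$, where $\hat u_i=u_i(k\hat x_i+1)^{-1}$ for $i\in J$ and $\hat u_i=0$ otherwise. This gradient is orthogonal to $\ker A$, and $\operatorname{rank}A=m$. So there is a unique $\hat v$, namely $(AA^T)^{-1}A(p-\hat u)$, such that

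$$A\hat x=q,\qquad \hat u=p-A^T\hat v,\qquad (k\hat x_i+1)\hat u_i=u_i,\quad i=1,\dots,n.\tag{9}$$

It remains to check that $\hat x\in\operatorname{int}\Omega_k$. If $u>0$, this holds by the definition of $G$. If $\|u-u^*\|\le\delta k$, we use estimate (7), which is proved below for the minimizer of $f$ without this inclusion. It gives $\|\hat x-x^*\|\le\sigma/4$. Thus $\hat x_B>0$, and the dropped constraints hold.

2) Put $\Delta x=\hat x-x^*$, $\Delta u=\hat u-u^*$, $\Delta v=\hat v-v^*$, $d=u-u^*$ and $r_i=k\,\Delta x_i\,\Delta u_i$. By (3) we have $(kx_i^*+1)u_i^*=u_i^*$. Subtracting this from the last equation in (9) gives

$$ku_i^*\,\Delta x_i+(kx_i^*+1)\,\Delta u_i=d_i-r_i.$$

For $i\in J$, Lemma 1 applied to the pairs $(k\hat x_i+1,\hat u_i)$ and $(kx_i^*+1,u_i^*)$ gives $r_i\le|d_i|$. For $i\notin J$ we have $\hat u_i=u_i^*=0$, so $r_i=0$. Thus every $r_i$ is at most $\|d\|$, while $\sum_i r_i=0$ by (6). Hence $|r_i|\le(n-1)\|d\|$, and

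$$\big|\,ku_i^*\,\Delta x_i+(kx_i^*+1)\,\Delta u_i\,\big|\le n\|d\|,\qquad i=1,\dots,n.\tag{10}$$

For $i\in I_B$ we have $u_i^*=0$ and $x_i^*\ge\sigma$, so (10) gives $(k\sigma+1)|\Delta u_i|\le n\|d\|$. By (5),

$$\max\{\|\Delta u\|,\|\Delta v\|\}\le\frac{n\kappa}{k\sigma+1}\,\|d\|.\tag{11}$$

For $i\in I_N$ we have $x_i^*=0$ and $u_i^*\ge\sigma$, so (10) and (11) give $k\sigma|\Delta x_i|\le n\|d\|+|\Delta u_i|\le n(\kappa+1)\|d\|$. By (4),

$$\|\Delta x\|\le\frac{n\kappa(\kappa+1)}{k\sigma}\,\|d\|.$$

Together with (11), this is (7).

3) The vector $u=u^*$ satisfies the hypothesis for every $k>0$, and the right side of (7) is then zero.

4) This follows from (8), since $0<kx_i+1\le kR+1$ for $i\in I_N$. ∎

**Remark 1.** Statement 4) is worded in [5] without naming a set, and the proof there establishes it in a neighborhood of $\hat x$. Our statement contains that one. If the feasible set of (1) is bounded, then so is $\Omega_k\cap Q$, which has the same recession cone, and strong convexity holds on the whole domain. Otherwise it fails on the whole domain. Indeed, there is then a nonzero $h\ge0$ with $Ah=0$, and the second derivative of $t\mapsto F(x^*+th,u,k)$ tends to $0$ as $t\to\infty$.

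**Remark 2.** Some restriction on $u$ is necessary when $u_B$ has a zero component. Consider $\min\{x_1\mid x_1+x_2=1,\ x\ge0\}$, for which $u^*=(1,0)$, and take $u=(u_1,0)$ with $u_1>0$. The minimizer of $f$ has $\hat x_1=(u_1-1)/k$. It lies in $\operatorname{int}\Omega_k$ only if $u_1<k+2$, and otherwise $F$ has no minimizer. The example also shows that the order $k^{-1}$ in (7) is exact.

The theorem in [5] leaves $c$ and $k_0$ unspecified, but its proof arrives at particular values without the factor $n$. These values, which are used there in the discussion of condition numbers, follow by substituting (7) back into (9).

**Assertion 1.** *Let the pair be nondegenerate, $u_N>0$, $u_B\ge0$, $\|u-u^*\|\le\delta k$ and*

$$k\ge k_0=\sigma^{-1}\max\{\|B^{-T}\|,\|N^TB^{-T}\|\}.$$

*Then (7) holds with $c$ replaced by*

$$4\sigma^{-1}\max\{1,\ \|B^{-1}N\|,\ \tfrac12\|B^{-T}\|,\ \tfrac12\|N^TB^{-T}\|\}.$$

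**Proof.** Let $\tau=\|d\|/(k\sigma)$. By (7) all errors are at most $\sigma/4$. So $\hat x_i\ge\frac34\sigma$ for $i\in I_B$, and $\hat u_i\ge\frac34\sigma$ for $i\in I_N$.

For $i\in I_B$ we obtain $0\le\hat u_i=d_i/(k\hat x_i+1)\le\frac43\tau$. By (5) and $k\ge k_0$,

$$\|\Delta v\|\le\tfrac43\|B^{-T}\|\tau,\qquad \|\Delta u_N\|\le\tfrac43\|N^TB^{-T}\|\tau\le\tfrac43\|d\|.$$

For $i\in I_N$, (9) gives $|\hat x_i|=|d_i-\Delta u_i|/(k\hat u_i)\le\frac73\cdot\frac43\tau\le4\tau$. Finally $\|\Delta x_B\|\le4\|B^{-1}N\|\tau$ by (4). ∎

## 4. MBF Methods

In this section we give one consequence of Theorem 1 and two further uses of Lemma 1. None of them is needed for the basic theorem.

Given $u^0>0$ and parameters $k_s>0$, the primal MBF method takes for $(x^{s+1},u^{s+1},v^{s+1})$ the triple $(\hat x,\hat u,\hat v)$ that corresponds to $(u^s,k_s)$.

**Assertion 2.** *For a nondegenerate pair and any $u^0>0$, every step is defined, and for $s\ge1$*

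$$\max\{\|x^s-x^*\|,\|u^s-u^*\|,\|v^s-v^*\|\}\le\|u^0-u^*\|\prod_{j=0}^{s-1}\frac{c}{k_j}.$$

**Proof.** The update preserves positivity, so Theorem 1 applies at every step. ∎

Thus convergence is linear for fixed $k>c$ and superlinear if $k_s\to\infty$. No separate argument is needed to bring the multipliers into the set $D$.

The next assertion gives the corresponding estimate for the dual MBF (compare [5, Theorem 4]).

**Assertion 3.** *Let the pair be nondegenerate, $k>0$ and $y\ge0$. Suppose that $\hat v$ maximizes*

$$(q,v)+k^{-1}\sum_{i=1}^n y_i\ln\big(k(p-A^Tv)_i+1\big)$$

*on the open set where all $n$ logarithms are defined. Put $w=p-A^T\hat v$ and $\hat y_i=y_i(kw_i+1)^{-1}$. Then*

$$\max\{\|\hat y-x^*\|,\|\hat v-v^*\|\}\le ck^{-1}\|y-x^*\|.$$

**Proof.** Stationarity gives $A\hat y=q$. Also $(kw_i+1)\hat y_i=y_i$ and $(ku_i^*+1)x_i^*=x_i^*$. Exactly as in the derivation of (10), Lemma 1 and (6) yield

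$$\big|\,kx_i^*(w_i-u_i^*)+(ku_i^*+1)(\hat y_i-x_i^*)\,\big|\le n\|y-x^*\|.$$

The indices in $I_N$, with (4), give $\|\hat y-x^*\|\le n\kappa(k\sigma+1)^{-1}\|y-x^*\|$. The indices in $I_B$ then give $k\sigma\|w_B\|\le n(\kappa+1)\|y-x^*\|$, and (5) completes the proof. ∎

Without nondegeneracy, Lemma 1 still bounds the error in the dual objective.

**Assertion 4.** *Let $v^*$ be any solution of (2), possibly degenerate, and let $u^*=p-A^Tv^*$. Let $k>0$ and $u\ge0$, and suppose that $\hat x\in\operatorname{int}\Omega_k$, $\hat u$ and $\hat v$ satisfy (9). Then $\hat v$ is feasible for (2), and*

$$0\le(q,v^*)-(q,\hat v)\le k^{-1}\sum_{i=1}^n|u_i-u_i^*|.$$

**Proof.** Feasibility follows from $\hat u\ge0$. Since $q=A\hat x$, we have $(q,v^*-\hat v)=(\hat x,\hat u-u^*)$. Lemma 1 for the pairs $(k\hat x_i+1,\hat u_i)$ and $(1,u_i^*)$ gives $k\hat x_i(\hat u_i-u_i^*)\le|u_i-u_i^*|$. It remains to sum over $i$. ∎

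## 5. Concluding Remarks

The proof shows what each hypothesis of the basic theorem is for. Inequality (10) rests on complementarity and orthogonality, and nondegeneracy turns it into the error bound. The condition $\|u-u^*\|\le\delta k$ serves only to keep the minimizer inside $\Omega_k$ when some multipliers vanish. The number $\varepsilon$ enters only the modulus of strong convexity. A lower bound on $k$ is not needed for (7), although $k>c$ is what makes (7) a contraction estimate.

We have treated the logarithmic MBF with a single penalty parameter, which is the subject of the basic theorem. The Carroll and multiparameter variants and the complexity of the Newton MBF methods, also discussed in [5], are not considered here.

## References

1. Goldfarb, D., Polyak, R., Scheinberg, K., Yuzefovich, I., "A Modified Barrier-Augmented Lagrangian Method for Constrained Minimization", *Computational Optimization and Applications* 14 (1999), pp. 55–74.
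2. Iusem, A.N., Teboulle, M., "Convergence Rate Analysis of Nonquadratic Proximal Methods for Convex and Linear Programming", *Mathematics of Operations Research* 20 (1995), pp. 657–677.
3. Jensen, D.L., Polyak, R.A., "The Convergence of a Modified Barrier Method for Convex Programming", *IBM Journal of Research and Development* 38 (1994), pp. 307–321.
4. Kojima, M., Mizuno, S., Noma, T., "A New Continuation Method for Complementarity Problems with Uniform P-Functions", *Mathematical Programming* 43 (1989), pp. 107–113.
5. Polyak, R., "Modified Barrier Functions in Linear Programming", IBM T.J. Watson Research Center, Yorktown Heights, New York, March 1992.
6. Polyak, R., "Modified Barrier Functions (Theory and Methods)", *Mathematical Programming* 54 (1992), pp. 177–222.
7. Polyak, R., Griva, I., "Primal-Dual Nonlinear Rescaling Method for Convex Optimization", *Journal of Optimization Theory and Applications* 122 (2004), pp. 111–156.
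8. Polyak, R., Teboulle, M., "Nonlinear Rescaling and Proximal-Like Methods in Convex Optimization", *Mathematical Programming* 76 (1997), pp. 265–284.
9. Powell, M.J.D., "Some Convergence Properties of the Modified Log Barrier Method for Linear Programming", *SIAM Journal on Optimization* 5 (1995), pp. 695–739.
10. Tseng, P., Bertsekas, D.P., "On the Convergence of the Exponential Multiplier Method for Convex Programming", *Mathematical Programming* 60 (1993), pp. 1–19.
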